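# A Critical Prior Smoothness for Randomize-then-Optimize in Hierarchical Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomize-then-optimize (RTO) supplies both the proposals and the marginal likelihood estimates in the hierarchical samplers of Bardsley and Cui. Its importance weights are known to be stable under mesh refinement. We ask for which priors they remain stable when the *data* resolve ever finer scales, and how their size then depends on the hyperparameters. We answer this for periodic problems in which a smoothing operator acts on a pointwise nonlinear function of the unknown, the prior precision is $\delta(\gamma-\Delta)^\beta$ in $d$ dimensions, and the data are generated by the model. The threshold is $\beta=d$, whatever the degree of smoothing. Above it, the weights tend to one. At it, they are asymptotically log-normal, and for an exponential nonlinearity the log-weight variance is an explicit constant divided by $\delta$. Below it, the required number of RTO samples is exponential in a power of the noise precision, and we find the exponent with its constant. The one- and two-dimensional priors of Bardsley and Cui lie exactly on the threshold, and their three-dimensional prior lies below it. We also show that changing only the Gaussian right-hand side of the RTO equation makes the method asymptotically exact for all $\beta>3d/4$.

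## 1. Introduction

In a Bayesian inverse problem, the unknown function is often given a Gaussian prior whose precision and correlation length are themselves uncertain, as is the noise level. A sampler must then explore the conditional posterior of the function for many values of these hyperparameters. Randomize-then-optimize [6] does so by solving a nonlinear equation with a Gaussian right-hand side. Bardsley and Cui [4] used it as a proposal inside a Gibbs sampler (RTO-within-Gibbs), and as the importance distribution in the pseudo-marginal method of [2] (RTO-PM). Both algorithms depend on the weight $w$, the ratio of the conditional posterior density to the RTO density.

The dimension of such a problem can grow in two ways. If the mesh is refined while the data stay fixed, RTO has a function space limit [5]. The experiments in [5] also show good performance at very small noise. When a whole field is observed with decreasing noise, however, the number of directions informed by the data grows without bound. To our knowledge, the RTO weights have not been analyzed in this second limit.

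Small-noise analyses in fixed dimension exist for implicit sampling [13] and for Laplace-based importance sampling [17]. The role of the effective dimension for prior proposals in linear problems is described in [1]. In growing dimension, Katsevich and Spokoiny [15] unify and sharpen the known error bounds for the Laplace approximation, and [14] gives higher-order expansions beyond the Gaussian regime. These results do not describe the RTO weights. In our critical regime the posterior is in fact asymptotically singular to its Laplace approximation (Proposition 3.3), while the RTO weights stay of order one.

Log-normal noise is the working assumption behind the pseudo-marginal tuning rule of [11], which is used in [4]. It has been derived for particle filters with a growing number of particles [7]. Here it arises from a single RTO sample. The closest analogue we know is the log-normal limit of Mykland and Zhang [16] for the likelihood ratio between a diffusion and its approximation with locally constant volatility.

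In this work, we determine the leading-order behaviour of $w$ for every prior order $\beta>d/2$. If $\lambda$ is the noise precision and the forward model smooths by $\kappa$ derivatives, the weights are governed by an explicit quantity
$$\sigma^2\asymp\lambda^{(d-\beta)/(\beta+\kappa)} .$$
This gives the limiting acceptance rate of RTO and the sample size that RTO-PM needs. The proof also identifies the source of $\sigma^2$: RTO reproduces the Gauss–Newton Hessian at the mode rather than the full Hessian. This leads to a simple correction.

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 applies it to the hierarchical samplers, and Section 5 presents the corrected RTO. Section 6 treats the priors of [4], and Section 7 discusses limitations. The main proofs are in Appendix A.

## 2. Hierarchical inverse problems with informative data

### 2.1. Prior and likelihood

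We use a uniform grid with $n=N^d$ nodes on the unit torus, and let $\Delta$ be the $(2d+1)$-point Laplacian. The prior is
$$u\sim\mathcal N\big(0,(\delta\mathbf P)^{-1}\big),\qquad \mathbf P=n^{-1}(\gamma-\Delta)^\beta,\qquad \beta>d/2,\quad \delta,\gamma>0 .$$
For $\beta=1,2$, these are the mass-lumped precision matrices of [4] on a periodic grid. The data are
$$y\sim\mathcal N\big(F(u),\,n\lambda^{-1}I\big),\qquad F(u)=(1-\Delta)^{-\kappa/2}\varphi(u),\qquad\kappa>0 .$$
The noise is thus discretized white noise of precision $\lambda$. The function $\varphi\in C^3(\mathbb R)$ acts pointwise. We assume that $\varphi'>0$ and that $\varphi''$ never vanishes. The main example is $\varphi=\exp$.

The conditional posterior has density $\pi\propto e^{-U}$, where
$$U(u)=\frac\delta2u^\top\mathbf Pu+\frac{\lambda}{2n}|F(u)-y|^2 .$$

### 2.2. The small-noise limit

The finest length scale resolved by the data, and the order of the pointwise posterior standard deviation, are
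$$\ell=(\delta/\lambda)^{1/(2\beta+2\kappa)},\qquad \varepsilon=\delta^{-1/2}\ell^{\,\beta-d/2}.$$

**Assumption 2.1.** The values $\delta,\gamma$ are fixed, $\lambda\to\infty$, and $N\ell\to\infty$. If $\kappa\le d/2$, we also require $\log(N\ell)=o(\log\lambda)$. The data are generated from a draw $u^\dagger$ of the prior.

For $\kappa>d/2$ the mesh may therefore be arbitrarily fine. All limits of data-dependent quantities below hold in probability.

As reference parameter we take a stationary point $u_*=u_*(y)$ of $U$ with $\|u_*-u^\dagger\|_\infty\to0$. Lemma A.4 shows that such a point exists, and that any two choices agree with probability tending to one. It is the local mode around which the posterior concentrates (Lemma A.6). We write
$$a=\varphi''(u_*)/\varphi'(u_*).$$

## 3. The weights of randomize-then-optimize

### 3.1. The RTO proposal

Let $\mathbf J=\nabla F(u_*)$, and let $\mathbf H=\delta\mathbf P+\frac\lambda n\mathbf J^\top\mathbf J$ be the Gauss–Newton Hessian. After multiplication by an invertible matrix, the coupling equation of [4, Section 3.1] reads
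$$\delta\mathbf Pu+\frac\lambda n\mathbf J^\top\big(F(u)-y\big)=\mathbf Hz,\qquad z\sim\mathcal N(0,\mathbf H^{-1}).\tag{3.1}$$
Let $p_{\rm RTO}(u)$ be the Gaussian density of $z(u)$ multiplied by $|\det\nabla z(u)|$.

**Definition 3.1.** An *RTO proposal* is a positive probability density $q$, depending on $y$, that with probability tending to one equals $p_{\rm RTO}$ on $\{\|u-u_*\|_\infty\le\sqrt\varepsilon\}$. Its normalized weight is $w=\pi/q$.

If $u\mapsto z(u)$ is a diffeomorphism, as assumed in [4], then $q=p_{\rm RTO}$ qualifies. Otherwise one can cut off the nonlinear part of $\varphi$ at distance $\sqrt\varepsilon$ from $u_*$, as explained in Appendix A.4. This is a pointwise version of the trust-region idea in [4].

### 3.2. The limiting law

Define
$$c_{d,\beta,\kappa}=\frac1{2(2\pi)^{2d}}\iint_{\mathbb R^{2d}}\frac{|\xi|^{2\kappa}}{1+|\xi|^{2\beta+2\kappa}}\;\frac{|\xi'|^{2\kappa}}{1+|\xi'|^{2\beta+2\kappa}}\;\frac{|\xi+\xi'|^{2\beta}}{1+|\xi+\xi'|^{2\beta+2\kappa}}\,d\xi\,d\xi' ,$$
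which is finite because $2\beta>d$, and put
$$\sigma^2=\frac{c_{d,\beta,\kappa}}{\delta}\;\frac1n\sum_{i=1}^n a_i^2\Big(\frac{\lambda\,\varphi'(u_{*,i})^2}{\delta}\Big)^{\frac{d-\beta}{\beta+\kappa}}.\tag{3.2}$$

**Theorem 3.2.** *Under Assumption 2.1, every RTO proposal satisfies the following.*

1. *If $\beta>d$, then $\|\pi-q\|_{\rm TV}\to0$.*
2. *If $\beta=d$, the Kolmogorov distance between the law of $\log w$ under $q$ and $\mathcal N(-\sigma^2/2,\sigma^2)$ tends to zero. The same holds under $\pi$ with $\mathcal N(\sigma^2/2,\sigma^2)$.*
3. *If $d/2<\beta<d$, then $\sigma\to\infty$, and $\sigma^{-2}\log w$ tends to $-1/2$ under $q$ and to $1/2$ under $\pi$. In particular, $\|\pi-q\|_{\rm TV}\to1$.*

The proof occupies Appendices A.1–A.6.

For $\beta=d$ and $\varphi=\exp$, formula (3.2) becomes
$$\sigma^2=c_{d,d,\kappa}/\delta .\tag{3.3}$$
Of the three hyperparameters, only the prior precision remains. The limit does not depend on the data either.

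The threshold has a simple interpretation. The domain contains about $\ell^{-d}$ resolution cells, and each contributes a term of size $\varepsilon$ to $\log w$. The total variance is of order $\varepsilon^2\ell^{-d}=\ell^{2(\beta-d)}/\delta$.

The next result shows that the critical case is outside the reach of the Laplace approximation. Let $\mathbf H_+=\nabla^2U(u_*)$.

**Proposition 3.3.** *Under Assumption 2.1, if $\beta<d+\kappa$, then the total variation distance from $\pi$ to each of $\mathcal N(u_*,\mathbf H^{-1})$ and $\mathcal N(u_*,\mathbf H_+^{-1})$ tends to one.*

The proof is in Appendix A.7.

## 4. RTO-within-Gibbs and RTO-PM

### 4.1. Fixed hyperparameters

The RTO step of the Gibbs sampler has stationary acceptance rate $\bar\alpha=\mathbb E\min\{w_1,w_2\}$, where the $w_i$ are the weights of independent draws from $q$. The marginal likelihood estimate from $K$ samples, divided by its true value, is $\bar w_K=K^{-1}\sum_{i\le K}w_i$.

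**Corollary 4.1.** *Under Assumption 2.1,*
$$\bar\alpha-2\Phi(-\sigma/\sqrt2)\to0,$$
*where $\Phi$ is the standard normal distribution function. If $\beta=d$, then $\mathbb E|\bar w_K-1|\to0$ whenever $K\to\infty$. If $\beta<d$ and $0<b<1$ is fixed, then*
$$\begin{aligned}\mathbb E\min\{\bar w_K,1\}&\to0&&\text{if }\ \log K\le(1-b)\sigma^2/2,\\ \mathbb E|\bar w_K-1|&\to0&&\text{if }\ \log K\ge(1+b)\sigma^2/2 .\end{aligned}$$

*Proof.* For $\beta>d$, we have $w\to1$ in $L^1(q)$, so $\bar\alpha\to1$. For $\beta<d$, Jensen's inequality gives $\bar\alpha\le\mathbb E\min\{w,1\}\to0$. For $\beta=d$, the weights and their log-normal limits both have mean one. They are therefore uniformly integrable, and we may pass to the limit in $\bar\alpha$. The expected minimum of two such log-normal variables is $2\Phi(-\sigma/\sqrt2)$.

For the other claims we truncate at a level $t$, as in Chatterjee and Diaconis [9]. Since $q(w>t)\le1/t$ and $\mathbb E[w^21_{w\le t}]\le t$,
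$$\mathbb E\min\{\bar w_K,1\}\le K/t+\pi(w\le t),\qquad \mathbb E|\bar w_K-1|\le\sqrt{t/K}+2\pi(w>t).$$
Take $t=\sqrt K$ if $\beta=d$, and $\log t=(1\mp b/2)\sigma^2/2$ if $\beta<d$. ∎

### 4.2. The full hierarchical model

Write $\lambda=\Lambda\lambda_0$ with a known scale $\Lambda\to\infty$, and give $\theta=(\lambda_0,\delta,\gamma)$ any fixed proper hyper-prior density. The data are drawn from this hierarchical model, and the mesh satisfies Assumption 2.1 with $\Lambda$ in place of $\lambda$.

Take any proposal density for $\theta$, possibly depending on $y$ and $\Lambda$. Let $\alpha_K$ be the stationary acceptance rate of RTO-PM with $K=K(\Lambda)$ samples, and let $\alpha_\infty$ be the rate obtained with the exact marginal likelihood.

**Corollary 4.2.** *We have $\alpha_K-\alpha_\infty\to0$ in each of the following cases:*

- *$\beta>d$ and $K=1$;*
- *$\beta=d$ and $K\to\infty$;*
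- *$\beta<d$ and $\Lambda^{-(d-\beta)/(\beta+\kappa)}\log K\to\infty$.*

*If $\beta<d$ and $\Lambda^{-(d-\beta)/(\beta+\kappa)}\log K\to0$, then $\alpha_K\to0$, however the proposal for $\theta$ is tuned.*

*Proof.* Let $f(\theta,\theta')$ be the marginal posterior density of $\theta$ times the proposal density of $\theta'$. Then
$$\alpha_K=\iint\mathbb E\min\{f(\theta,\theta')\bar w_K,\ f(\theta',\theta)\bar w_K'\}\,d\theta\,d\theta',$$
where $\bar w_K$ and $\bar w_K'$ are independent estimates at $\theta$ and $\theta'$. Hence
$$|\alpha_K-\alpha_\infty|\le2\int\mathbb E|\bar w_K-1|\;\mathbb P(d\theta\mid y).$$
Where $f(\theta,\theta')\ge f(\theta',\theta)$, Jensen's inequality in $\bar w_K'$ bounds the integrand of $\alpha_K$ by $f(\theta,\theta')\,\mathbb E\min\{\bar w_K,1\}$. By symmetry,
$$\alpha_K\le2\int\mathbb E\min\{\bar w_K,1\}\;\mathbb P(d\theta\mid y).$$
After averaging over $y$, both bounds are averages over the hyper-prior, with $y$ generated at $\theta$. Now apply Theorem 3.2, Corollary 4.1 and dominated convergence. ∎

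## 5. A corrected RTO

The leading part of $\log w$ turns out to be a quadratic polynomial in the variable $z$ of (3.1). It can therefore be absorbed into the Gaussian law of $z$. Let $\mathbf R=I-\delta\mathbf H^{-1}\mathbf P$, and let $\mathbf f$ be the vector with entries $a_i\mathbf R_{ii}$.

**Definition 5.1.** A *corrected RTO proposal* $q_+$ is defined as in Definition 3.1, with the law of $z$ in (3.1) replaced by
$$z\sim\mathcal N\big(-\mathbf H_+^{-1}\mathbf f,\ \mathbf H_+^{-1}\big).$$

The nonlinear equation and its Jacobian determinant are unchanged. The matrix $\mathbf H_+$ differs from $\mathbf H$ by a diagonal matrix, and it is positive definite with probability tending to one.

**Theorem 5.2.** *Under Assumption 2.1, if $\beta>3d/4$, then $\|\pi-q_+\|_{\rm TV}\to0$. In the setting of Section 4.2, RTO-PM with the corrected proposal then satisfies $\alpha_1-\alpha_\infty\to0$.*

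The proof is in Appendix A.8. For $3d/4<\beta<d$, one corrected sample does the work of exponentially many ordinary ones.

## 6. Examples

**One dimension.** In the elliptic example of [4], the derivative of the potential is $e^{-u}$ times a piecewise constant flux. After a change of sign in $u$, its periodic analogue has $d=\beta=\kappa=1$ and $\varphi=\exp$.

The three factors in $c_{1,1,1}$ are then all given by $\xi^2/(1+\xi^4)$. Its inverse Fourier transform is $2^{-3/2}e^{-t}(\cos t-\sin t)$, where $t=|x|/\sqrt2$. Parseval's identity gives
$$c_{1,1,1}=\frac1{16}\int_0^\infty e^{-3t}(\cos t-\sin t)^3\,dt=\frac1{16}\cdot\frac2{15}=\frac1{120}.$$
The limiting acceptance rate is $2\Phi\big(-(240\,\delta)^{-1/2}\big)$, about 95% at $\delta=1$. The rate reported in [4] is about 96%, although that example has boundaries and finitely many observations and is not a test of the formula.

**Two dimensions.** In the PET example of [4], the logarithm of the forward model is minus the X-ray transform of $e^u$, which smooths by half a derivative. The analogue has $d=\beta=2$ and $\kappa=1/2$. It is again critical, so (3.3) applies. In both examples, the correction of Section 5 raises the limiting acceptance rate of the RTO step to one.

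**Three dimensions.** The choice proposed in [4] for $d=3$ is $\beta=2$. By Corollary 4.1, the required sample size has $\log K\asymp\lambda^{1/(2+\kappa)}$. Choosing $\beta=3$ gives weights of order one. Choosing $\beta=4$, or $\beta=3$ with the correction, gives weights that tend to one.

## 7. Discussion

The condition $\beta>d/2$ makes the prior well defined on function space. For the models studied here, stability of RTO under increasingly informative data requires the stronger condition $\beta\ge d$. Good performance in one and two dimensions therefore need not carry over to three.

Our results assume periodic geometry, white Gaussian noise, and data generated by the model. They do not cover the Poisson surrogate of [4]. The mesh restriction for $\kappa\le d/2$ serves only to control the back-projected noise pointwise, and we do not know whether it is needed. We have not shown that the exponent $3d/4$ in Theorem 5.2 is sharp.

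## Appendix A. Proofs of the results in Sections 3 and 5

### A.1. Rescaling and conventions

Dilate the grid by $1/\ell$. It then has mesh width $\tau=1/(N\ell)\to0$ and volume $p=\ell^{-d}$. Write $\int f=\tau^d\sum_xf(x)$ and $(f_1,f_2)=\int f_1f_2$. Gradients, adjoints, covariances and the norm $\|\cdot\|$ refer to this inner product. Functions also act as multiplication operators.

An operator has a kernel defined by $Tf(x)=\int T(x,x')f(x')\,dx'$, and $T_{\rm diag}(x)=T(x,x)$. Put
$$\|T\|_{\rm S}=\max\Big\{\sup_x\int|T(x,x')|\,dx',\ \sup_{x'}\int|T(x,x')|\,dx\Big\},\qquad\|T\|_{\max}=\sup_{x,x'}|T(x,x')| .$$
The first norm is submultiplicative and bounds the operator norms on $L^2$ and $L^\infty$.

Let $A=\ell^{2\beta}(\gamma-\Delta)^\beta$ and $B=\ell^{-2\kappa}(1-\Delta)^{-\kappa}$. Their symbols on $[-\pi/\tau,\pi/\tau]^d$ are
$$\hat A=(\ell^2\gamma+\omega)^\beta,\qquad\hat B=(\ell^2+\omega)^{-\kappa},\qquad\omega(\xi)=4\tau^{-2}\sum_j\sin^2(\tau\xi_j/2)\asymp|\xi|^2 .$$
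With $\tilde y=(1-\Delta)^{\kappa/2}y$, we have $U=V/\varepsilon^2$, where
$$V(u)=\tfrac12(u,Au)+\tfrac12\big(\varphi(u)-\tilde y,\,B(\varphi(u)-\tilde y)\big).$$
Moreover, for independent standard Gaussian vectors $\zeta_1,\zeta_2$,
$$u^\dagger=\varepsilon A^{-1/2}\zeta_1,\qquad\tilde y=\varphi(u^\dagger)+\varepsilon B^{-1/2}\zeta_2 .$$

Fix $\vartheta=\min\{1/2,\kappa\}$ and $0<\alpha<\min\{\vartheta,\beta-d/2\}$. Call $f$ *slowly varying* if
$$|f|\le C,\qquad|f(x)-f(x')|\le C\ell^\alpha(1+|x-x'|)^\alpha .$$
By Kolmogorov's criterion, the $C^\alpha$ norm of $u^\dagger$ on the unit torus is tight, uniformly in $N$. It therefore suffices to work on the event that this norm is at most an arbitrary fixed number. Constants $c,C$ may depend on that number, but not on $\ell$ or $N$. On this event $\mu^\dagger=\varphi'(u^\dagger)$ is slowly varying. We fix a compact interval $\mathcal I\subset(0,\infty)$ containing all values of $\varphi'(u^\dagger+t)$ for $|t|\le1$.

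Finally, put $L=\ell^{-\iota}$ and $r=L\varepsilon$, where $\iota>0$ is fixed and so small that
$$r=o(\ell^\alpha),\qquad L^4\ell^{\alpha/2}\to0 .$$
In particular, $L^3\varepsilon\to0$ and $r=o(\sqrt\varepsilon)$. We discard events of vanishing probability without further comment.

### A.2. Freezing the coefficients

For a function $D$ with values in $\mathcal I$, define
$$M=DBD,\qquad H=A+M,\qquad\Gamma=H^{-1},\qquad R=\Gamma M,\qquad Q=M-M\Gamma M .$$
Block elimination gives
$$\mathcal L_D:=\begin{pmatrix}A&-D\\D&B^{-1}\end{pmatrix},\qquad\mathcal L_D^{-1}=\begin{pmatrix}\Gamma&RD^{-1}\\-D^{-1}R^\top&D^{-1}QD^{-1}\end{pmatrix}.\tag{A.1}$$
The advantage of this system is that no derivative falls on $D$. For constant $D=\mu$, we obtain convolution operators with symbols
$$\hat\Gamma_\mu=\frac1{\hat A+\mu^2\hat B},\qquad\hat R_\mu=\mu^2\hat B\,\hat\Gamma_\mu,\qquad\hat Q_\mu=\hat A\,\hat R_\mu .$$
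These are bounded by $C(1+|\xi|)^{-s}$ with $s=2\beta$, $2\beta+2\kappa$ and $2\kappa$, respectively.

**Lemma A.1.** *For $T\in\{\Gamma,R,Q\}$ and $\mu\in\mathcal I$,*
$$|T_\mu(x)|+|\partial_\mu T_\mu(x)|\le C\min\{(\tau+|x|)^{\vartheta-d},\,(\tau+|x|)^{-\vartheta-d}\}.$$
*For $T=\Gamma,R$, the left side is also at most $C$.*

*Proof.* For every multi-index $k$,
$$|\partial^k\hat A|\le C_k(\ell+|\xi|)^{2\beta-|k|},\qquad|\partial^k(1/\hat B)|\le C_k(\ell+|\xi|)^{2\kappa-|k|}.$$
Let $m$ be one of the symbols or its $\mu$-derivative, and let $\chi_0$ be a fixed bump function equal to one near zero. The chain rule gives
$$|\partial^k(m-m(0)\chi_0)|\le C_k|\xi|^{-|k|}\min\{|\xi|,|\xi|^{-1}\}^\vartheta .$$
Split $m-m(0)\chi_0$ into smooth periodic pieces supported where $|\xi|\asymp2^j\lesssim1/\tau$. By integration by parts, the $j$th piece has a kernel on $\tau\mathbb Z^d$ bounded by
$$C\,2^{jd-\vartheta|j|}(1+2^j|x|)^{-d-2}.$$
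The kernel of $\chi_0$ obeys this bound with $j=0$. Summing over $j$ proves the first claim on $\tau\mathbb Z^d$. Periodization adds $O(\ell^{d+\vartheta})$, which preserves it. The second claim holds because $2\beta>d$. ∎

The bound in Lemma A.1 is integrable against $(1+|x|)^\alpha$, uniformly in $\ell$ and $\tau$. This allows the classical parametrix construction.

**Lemma A.2.** *Let $D$ be slowly varying, and put $T^\circ(x,x')=T_{D(x)}(x-x')$ and $\mathcal G(x,x')=\mathcal L^{-1}_{D(x)}(x-x')$. Then:*

1. *$\mathcal L_D^{-1}=(I+E)^{-1}\mathcal G$, where $\|\mathcal G\|_{\rm S}\le C$ and $\|E\|_{\rm S}\le C\ell^\alpha$.*
2. *$\|T\|_{\rm S}\le C$ and $\|T-T^\circ\|_{\rm S}\le C\ell^\alpha$ for $T=\Gamma,R,Q$. For $T=\Gamma,R$, the same bounds hold in $\|\cdot\|_{\max}$.*
3. *$\|\Gamma f\|_\infty+\|R^\top f-f\|_\infty\le C\ell^\alpha$ for slowly varying $f$.*

*Proof.* We have $\mathcal G\mathcal L_D=I+E$, where
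$$E(x,x')=\big(D(x')-D(x)\big)\,\mathcal G(x,x')\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Lemma A.1 gives item 1, and shows that the first block row of $E$ is $O(\ell^\alpha)$ in $\|\cdot\|_{\max}$. Item 2 follows from $\mathcal L_D^{-1}-\mathcal G=-E\mathcal L_D^{-1}$ and (A.1), since replacing a factor $D(x')$ by $D(x)$ costs $O(\ell^\alpha)$ in the same norms.

For item 3, freeze both $D$ and $f$ at the point of evaluation. This costs $O(\ell^\alpha)$. Then use $\hat\Gamma_\mu(0)=O(\ell^{2\kappa})$ and $\hat R_\mu(0)=1-O(\ell^{2\beta+2\kappa})$. ∎

### A.3. The reference parameter

Define the Gaussian fields
$$X(\cdot,\mu)=\mathcal L_\mu^{-1}\big(-A^{1/2}\zeta_1,\ B^{-1/2}\zeta_2\big),\qquad Y=\mu X_2 .$$
A calculation with the symbols shows that $X_1(\cdot,\mu)$ has covariance $\Gamma_\mu$ and $Y(\cdot,\mu)$ has covariance $Q_\mu$. The spectral densities of $X$ and its first two $\mu$-derivatives are at most $C(1+|\xi|)^{-2\min\{\beta,\kappa\}}$. Their pointwise variances are therefore bounded by a number $\Xi$ that is $O(1)$ if $\kappa>d/2$, and $\ell^{-o(1)}$ otherwise by Assumption 2.1.

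**Lemma A.3.** *With probability tending to one,*
$$\sup_{x,\ \mu\in\mathcal I}\big(|X|+|\partial_\mu X|\big)\le\sqrt L .$$
*If $Z$ is centred Gaussian with covariance at most $C(I+A)^{-1}$, then $\mathbb P(\|Z\|_\infty>t)\le e^{-ct^2}$ for $t\ge\sqrt L$ and small $\ell$.*

*Proof.* If $\kappa>d/2$, the fields are uniformly Hölder in mean square in $(x,\mu)$. Otherwise there are at most $\ell^{-d-1}$ nodes, and the fields are $C\sqrt\Xi$-Lipschitz in mean square in $\mu$. In both cases Dudley's entropy bound gives an expected supremum of at most $C\sqrt{\Xi\log(1/\ell)}=o(\sqrt L)$.

The Hölder argument also applies to the field with covariance $C(I+A)^{-1}$. Gaussian concentration and Anderson's inequality then give the second claim. These tools can be found in [12, Chapter 2]. ∎

**Lemma A.4.** *With probability tending to one, $V$ has exactly one stationary point $u_*$ within a small fixed sup-norm distance of $u^\dagger$. It can be selected as a function of $y$. With $g=Au_*$,*
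$$\|u_*-u^\dagger\|_\infty\le r,\qquad\|g\|_\infty\le r,\qquad\|g-\varepsilon Y(\cdot,\mu^\dagger(\cdot))\|_\infty\le Cr\ell^\alpha .$$

*Proof.* Put $u=u^\dagger+e$ and $v=B(\tilde y-\varphi(u))$. Stationarity means $Au=\varphi'(u)v$. Equivalently,
$$\mathcal L_{\mu^\dagger}\binom ev=\varepsilon\binom{-A^{1/2}\zeta_1}{B^{-1/2}\zeta_2}+\binom{(\varphi'(u^\dagger+e)-\mu^\dagger)\,v}{\varphi(u^\dagger)+\mu^\dagger e-\varphi(u^\dagger+e)}.$$
By Lemma A.2, applying $\mathcal L_{\mu^\dagger}^{-1}$ to the first term on the right gives $\varepsilon(I+E)^{-1}X(\cdot,\mu^\dagger(\cdot))$. This is $O(\varepsilon\sqrt L)$ in sup norm. Because Lemma A.3 is uniform in $\mu$, the dependence between $\mu^\dagger$ and $\zeta_1$ is harmless.

On a sup-norm ball of radius $s\le1$, the second term has size $O(s^2)$ and Lipschitz constant $O(s)$. The contraction principle gives a unique solution in a ball of radius $C\varepsilon\sqrt L$, and
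$$(e,v)=\varepsilon X(\cdot,\mu^\dagger(\cdot))+O(r\ell^\alpha).$$
Since $g=\varphi'(u_*)v$, the three estimates follow.

For $\|e\|_\infty\le1$, the second term is also $O\big(\|e\|_\infty\|(e,v)\|_\infty\big)$. Hence every solution with $\|e\|_\infty$ below a small constant lies in the same ball. This proves uniqueness.

Finally, let $R_1$ be $R_\mu$ at $\mu=1$. Lemmas A.2 and A.3 give $\|R_1\tilde y-\varphi(u^\dagger)\|_\infty\to0$, since $R_1B^{-1/2}\zeta_2$ has covariance at most $\Gamma_1$. Thus $u_*$ is the stationary point that minimizes $\|\varphi(u)-R_1\tilde y\|_\infty$, which is a rule involving only the data. ∎

From now on $D=\varphi'(u_*)$. Both $D$ and $a$ are slowly varying, so Lemma A.2 applies. Since $H\ge A$ and $\|\Gamma\|\le C$,
$$\Gamma\le C(I+A)^{-1}.\tag{A.2}$$

### A.4. The log-weight

Write $u=u_*+h$, and define the pointwise remainder $\rho^0$ by
$$\varphi(u_*+h)=\varphi(u_*)+D\big(h+\rho^0(h)\big).$$
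Stationarity gives $g=DB(\tilde y-\varphi(u_*))$. Therefore
$$V(u_*+h)-V(u_*)=\tfrac12(h,Hh)+(h,M\rho^0)+\tfrac12(\rho^0,M\rho^0)-(g,\rho^0),\tag{A.3}$$
and (3.1) becomes
$$h+R\rho^0(h)=z,\qquad z\sim\mathcal N(0,\varepsilon^2\Gamma).\tag{A.4}$$

Let $\rho(h)=\chi(h/r)\rho^0(h)$, where $\chi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Then
$$|\rho^{(j)}|\le Cr^{2-j},\qquad 0\le j\le3 .$$
By the contraction principle, $h\mapsto z=h+R\rho(h)$ is a global diffeomorphism. Its Jacobian is $J=I+R\rho'$, and
$$\|J^{-1}-I\|_{\rm S}\le Cr,\qquad\|h-z\|_\infty\le Cr^2 .$$
The same construction with radius $\sqrt\varepsilon$ produces a proposal satisfying Definition 3.1.

Let $\tilde\pi$ and $\tilde q$ be the posterior and RTO densities obtained by replacing $\rho^0$ with $\rho$ in (A.3) and (A.4). Since
$$(z,Hz)=(h,Hh)+2(h,M\rho)+(\rho,M\Gamma M\rho),$$
we have $\tilde w:=\tilde\pi/\tilde q\propto e^W$, where
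$$W=\varepsilon^{-2}\big\{(g,\rho)-\tfrac12(\rho,Q\rho)\big\}-\log\det J .\tag{A.5}$$
The term $(h,M\rho)$ has cancelled. This matters because $\|M\|$ is of order $\ell^{-2\kappa}$, whereas $Q$ and $R$ are bounded.

We compare $W$ with the polynomial
$$W_0(z)=\frac1{2\varepsilon^2}(ga,z^2)-(aR_{\rm diag},z),$$
and use the whitened variable $\zeta$ defined by $z=\varepsilon\Gamma^{1/2}\zeta$.

**Lemma A.5.** *Everywhere,*
$$\|\nabla_zW\|_\infty\le CL^2,\qquad\|\nabla_\zeta W\|\le CL^2\varepsilon\sqrt p,\qquad\|\nabla^2_\zeta W\|\le CL\varepsilon .$$
*If $z$ is Gaussian with covariance at most $2\varepsilon^2\Gamma$ and mean $O(\varepsilon^2)$ in sup norm, then*
$$\mathbb E\|\nabla_\zeta(W-W_0)\|^2\le CL^6\varepsilon^4p .\tag{A.6}$$

*Proof.* Put $S=J^{-1}R$. Then $\|S\|_{\rm S}+\|S\|_{\max}\le C$ and $\|S-R\|_{\max}\le Cr$. Differentiating (A.5) gives
$$\nabla_hW=\varepsilon^{-2}\rho'\,(g-Q\rho)-\rho''S_{\rm diag}$$
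and
$$\begin{aligned}\nabla_h^2W[v,v]={}&\varepsilon^{-2}\big\{(g-Q\rho,\rho''v^2)-(\rho'v,Q\rho'v)\big\}-(S_{\rm diag},\rho'''v^2)\\&+\iint S(x,x')S(x',x)\,(\rho''v)(x)\,(\rho''v)(x')\,dx\,dx' .\end{aligned}$$
Hence $\|\nabla_hW\|_\infty\le CL^2$ and $\|\nabla_h^2W\|\le CL/\varepsilon$. The same bounds hold in the variable $z$, because
$$\nabla_zW=J^{-\top}\nabla_hW,\qquad\nabla_z^2W[Jv,Jv]=\nabla_h^2W[v,v]-(R^\top\nabla_zW,\rho''v^2).$$
Since $\|\Gamma\|\le C$, the first three estimates follow.

If $\|z\|_\infty\le r/2$, the cutoff is inactive, so $\rho'=az+O(r^2)$ and $\rho''=a+O(r)$. It follows that
$$\|\nabla_z(W-W_0)\|_\infty\le Cr^3/\varepsilon^2=CL^3\varepsilon .$$
For other $z$, this norm is at most $C(L^2+r\varepsilon^{-2}\|z\|_\infty)$. By (A.2) and Lemma A.3, their contribution to (A.6) is smaller than every power of $\ell$. ∎

**Lemma A.6.** *The box $\mathbb B=\{\|h\|_\infty\le r\}$ has probability tending to one under each of $\pi,\tilde\pi,q,\tilde q$. Consequently, $\|\pi-\tilde\pi\|_{\rm TV}\to0$, $\|q-\tilde q\|_{\rm TV}\to0$, and $\log w-\log\tilde w\to0$ uniformly on $\mathbb B$.*

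*Proof.* Given $y$, the vector $u^\dagger$ has law $\pi$. Thus
$$\mathbb E\,\pi(\mathbb B^c)=\mathbb P(\|u^\dagger-u_*\|_\infty>r)\to0 .$$
For $\tilde q$, use (A.2), Lemma A.3 and $\|h-z\|_\infty\le Cr^2$. The claim for $q$ follows because $q=\tilde q$ on $\mathbb B$.

The law of $z$ under $\tilde\pi$ is invariant for the diffusion
$$dz_t=\big(-z_t+\varepsilon^2\Gamma\nabla_zW(z_t)\big)dt+\sqrt2\,\varepsilon\Gamma^{1/2}d\mathcal B_t ,$$
where $\mathcal B$ is a standard Brownian motion. Variation of constants for the stationary solution gives
$$z_0=z'+\varepsilon^2\Gamma v,\qquad z'\sim\mathcal N(0,\varepsilon^2\Gamma),\qquad\|v\|_\infty\le CL^2,\tag{A.7}$$
with $v=\int_{-\infty}^0e^t\,\nabla_zW(z_t)\,dt$. Hence $\|z_0-z'\|_\infty\le Cr^2$, and $\tilde\pi(\mathbb B)\to1$.

The remaining claims follow because $\pi/\tilde\pi$ is constant on $\mathbb B$. ∎

### A.5. The variance of the leading term

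**Lemma A.7.** *For $z\sim\mathcal N(0,\varepsilon^2\Gamma)$, we have $\operatorname{Var}W_0=(1+o(1))\sigma^2$, and $\sigma^2\asymp\varepsilon^2p$.*

*Proof.* In the present units, (3.2) reads
$$\sigma^2=c_{d,\beta,\kappa}\,\varepsilon^2\int a^2D^{2(d-\beta)/(\beta+\kappa)} .$$
This is of order $\varepsilon^2p$ because $\varphi''$ does not vanish. With $f=aR_{\rm diag}$,
$$\operatorname{Var}W_0=\tfrac12\iint(ga)(x)\,\Gamma(x,x')^2\,(ga)(x')\,dx\,dx'+\varepsilon^2(f,\Gamma f).$$
The function $f$ is slowly varying by Lemmas A.1 and A.2. The last term is therefore $O(\ell^\alpha\varepsilon^2p)$, by item 3 of Lemma A.2.

Partition the grid into boxes $\Omega_j$ with sides of order $\ell^{-1/2}$. Choose $x_j\in\Omega_j$, and put $\mu_j=\mu^\dagger(x_j)$ and $a_j=a(x_j)$. For $x\in\Omega_j$ and every $x'$,
$$|\mu^\dagger(x')-\mu_j|+|D(x')-\mu_j|+|a(x')-a_j|\le C\ell^{\alpha/2}(1+|x-x'|)^\alpha .$$
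Replace $\Gamma$ by $\Gamma^\circ$ using Lemma A.2, and $g$ by $\varepsilon Y(\cdot,\mu^\dagger)$ using Lemma A.4. Then freeze the coefficients at $x_j$ using Lemmas A.1 and A.3. The total error is $O(r^2\ell^{\alpha/2}p)=o(\varepsilon^2p)$. Thus
$$\operatorname{Var}W_0=\frac{\varepsilon^2}2\sum_ja_j^2Z_j(\mu_j)+o(\varepsilon^2p),$$
where
$$Z_j(\mu)=\int_{\Omega_j}\!\int Y(x,\mu)\,\Gamma_\mu(x-x')^2\,Y(x',\mu)\,dx'\,dx .$$

The values $\mu_j$ depend on $Y$, so we need a law of large numbers that is uniform in $\mu$. For deterministic $\mu$, both $Z_j(\mu)$ and $Z_j'(\mu)$ are sums of at most three quadratic forms in $(\zeta_1,\zeta_2)$. Their matrices have the form $T_1^\top1_{\Omega_j}T_2$, where
$$\|T_1\|\le C,\qquad\|1_{\Omega_j}T_2\|_{\rm HS}^2\le C\,\Xi\,|\Omega_j| .$$
Their variances are thus at most $C\,\Xi\,|\Omega_j|$. Integrating in $\mu$ gives
$$\sum_j\mathbb E\sup_{\mu\in\mathcal I}|Z_j(\mu)-\mathbb EZ_j(\mu)|\le C\sum_j(\Xi|\Omega_j|)^{1/2}\le Cp\,(\Xi\ell^{d/2})^{1/2}=o(p).$$

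Finally,
$$\frac{\mathbb EZ_j(\mu)}{|\Omega_j|}=\int\Gamma_\mu(x)^2Q_\mu(x)\,dx=\frac1{p^2}\sum_{\xi,\xi'}\hat\Gamma_\mu(\xi)\hat\Gamma_\mu(\xi')\hat Q_\mu(\xi+\xi').$$
The frequencies have spacing $2\pi\ell$, and $\tau\to0$. Dominated convergence, followed by rescaling the frequencies by $\mu^{1/(\beta+\kappa)}$, gives the limit
$$2c_{d,\beta,\kappa}\,\mu^{2(d-\beta)/(\beta+\kappa)} .$$
The convergence is uniform on $\mathcal I$ by equicontinuity. Summing over $j$ proves the lemma. ∎

### A.6. Proof of Theorem 3.2

For $\beta<d$, the posterior lies far in the tails of the proposal. The next lemma shows that the variance of $W$ is nevertheless almost the same under both.

**Lemma A.8.** *Let $\nu$ be a standard Gaussian measure, and let $W\in C^2$ satisfy $\|\nabla W\|\le G$ and $\|\nabla^2W\|\le\eta\le1/4$. For $\nu_t\propto e^{tW}\nu$ and $|t|\le2$,*
$$\big|(\operatorname{Var}_{\nu_t}W)^{1/2}-(\operatorname{Var}_\nu W)^{1/2}\big|\le4\eta G .$$

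*Proof.* Caffarelli's contraction theorem [8], in the form given in [10], states the following. If $\nabla^2U_0\le b_0I$ and $\nabla^2U_1\ge b_1I$ with $b_1>0$, then the optimal transport map from $e^{-U_0}$ to $e^{-U_1}$ is $\sqrt{b_0/b_1}$-Lipschitz.

Apply this to the optimal map $T$ from $\nu$ to $\nu_t$ and to its inverse. The symmetric matrix $\nabla T$ has its spectrum in $[(1+2\eta)^{-1/2},(1-2\eta)^{-1/2}]$, so $\|\nabla T-I\|\le2\eta$ almost everywhere. The Gaussian transport and logarithmic Sobolev inequalities [3] give
$$\mathbb E_\nu\|T(\zeta)-\zeta\|^2\le2\,{\rm KL}(\nu_t\|\nu)\le t^2G^2 .$$
Therefore $\|\nabla(W\circ T-W)\|_{L^2(\nu)}\le4\eta G$. The Gaussian Poincaré inequality completes the proof. ∎

Let $\Psi(t)=\log\mathbb E_{\tilde q}\,\tilde w^{\,t}$, so that $\Psi(0)=\Psi(1)=0$. In the variable $\zeta$, the measure $\tilde q$ is standard Gaussian and $\Psi''(t)=\operatorname{Var}_{\nu_t}W$. Combine Lemma A.8 with Lemma A.5, and apply the Poincaré inequality to $W-W_0$. This gives
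$$\sup_{|t|\le2}\big|\Psi''(t)^{1/2}-(\operatorname{Var}W_0)^{1/2}\big|\le CL^3\varepsilon^2\sqrt p=o(\sigma).$$
By Lemma A.7, $\Psi''(t)=(1+o(1))\sigma^2$ uniformly for $|t|\le2$. Integrating, we obtain
$$\Psi(t)=\sigma^2\Big(\frac{t(t-1)}2+o(1)\Big),\qquad\Psi'(t)=\sigma^2\Big(t-\frac12+o(1)\Big).$$

- If $\beta>d$, then ${\rm KL}(\tilde\pi\|\tilde q)=\Psi'(1)\to0$, and Pinsker's inequality applies.
- If $\beta=d$, then $\sigma$ is bounded above and below. The moment generating functions of $\log\tilde w$ under $\tilde q$ and $\tilde\pi$ are $e^{\Psi(t)}$ and $e^{\Psi(1+t)}$. For $|t|\le1$, they approach those of the stated normal laws.
- If $\beta<d$, then $\sigma\to\infty$. The two means $\Psi'(0)$ and $\Psi'(1)$ are $(\mp\frac12+o(1))\sigma^2$, and both variances are $O(\sigma^2)$. Chebyshev's inequality applies.

Lemma A.6 transfers each conclusion to $\pi$, $q$ and $w$. ∎

### A.7. Proof of Proposition 3.3

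By (A.3), $H_+:=\nabla^2V(u_*)=H-ga$. Since $\|ga\|_\infty\le Cr$ and $H\ge cI$, we have $H/2\le H_+\le2H$.

Consider the statistic
$$s(h)=p^{-1}\big(D,\ h+R\rho(h)\big).$$
If $z'$ is centred Gaussian with covariance at most $2\varepsilon^2\Gamma\le2\varepsilon^2M^{-1}$, then
$$\operatorname{Var}\big(p^{-1}(D,z')\big)\le2\varepsilon^2p^{-2}(1,B^{-1}1)=2/\lambda=o(\varepsilon^4),$$
where the last step uses $\beta<d+\kappa$. By (A.7) and $\|\Gamma D\|_\infty\le C\ell^\alpha$, it follows that $s=o(\varepsilon^2)$ under $\tilde\pi$, and hence under $\pi$.

Under either Gaussian approximation, $p^{-1}(D,h)=o(\varepsilon^2)$, and $h\in\mathbb B$ with probability tending to one. On $\mathbb B$, the remainder $\rho$ has a fixed sign and $|\rho|\ge ch^2$. Also $R^\top D=D+O(\ell^\alpha)$. Thus
$$|s|\ge c\,p^{-1}\|h\|^2-o(\varepsilon^2).$$
By Lemma A.2, $\|h\|^2$ has mean at least $c\varepsilon^2p$ and variance at most $C\varepsilon^4p$. Hence $|s|\ge c\varepsilon^2$ with probability tending to one, and $s$ separates the measures. ∎

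### A.8. Proof of Theorem 5.2

In the present units, the law of $z$ in Definition 5.1 is
$$\mathcal N\big(-\varepsilon^2H_+^{-1}(aR_{\rm diag}),\ \varepsilon^2H_+^{-1}\big)\ \propto\ e^{W_0}\,\mathcal N(0,\varepsilon^2\Gamma).$$
Its covariance is at most $2\varepsilon^2\Gamma$. Its mean is $O(\varepsilon^2)$ in sup norm, because $H_+^{-1}=(I-\Gamma ga)^{-1}\Gamma$ is bounded on $L^\infty$.

Let $\tilde q_+$ be the pullback of this law under the truncated map. By Lemma A.3, $\tilde q_+(\mathbb B)\to1$. Since $q_+=\tilde q_+$ on $\mathbb B$, we have $\|q_+-\tilde q_+\|_{\rm TV}\to0$.

In the variable $\zeta$, the negative log-density of $\tilde\pi$ has Hessian at least $I/2$, by Lemma A.5. The Bakry–Émery logarithmic Sobolev inequality [3] and (A.6) give
$${\rm KL}(\tilde q_+\|\tilde\pi)\le\mathbb E_{\tilde q_+}\|\nabla_\zeta(W-W_0)\|^2\le CL^6\varepsilon^4p\le C\ell^{\,4\beta-3d-6\iota}.$$
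If $\beta>3d/4$, we may choose $\iota$ so small that this tends to zero. Pinsker's inequality and Lemma A.6 prove the first claim. The second follows from the bound on $|\alpha_K-\alpha_\infty|$ in the proof of Corollary 4.2. ∎
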